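# The Easiest Transport Map to Estimate: A Topological Classification of Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The valid map risk of Balakrishnan (2026) compares an estimator with whichever transport map happens to be closest to it. Methods such as optimal transport and flow matching instead aim at a population map that is fixed before the data are drawn. We ask how accurately the best such map can be estimated, and answer this question for smooth, compactly supported parametric models. The minimax rate is governed by a topological invariant of the family of supports. In a regular model with valid map risk of order $1/n$ under squared loss, the best fixed map has risk of order $n^{-1/2}$, $(\log n)/n$ or $1/n$. No other rate occurs, and connected components and fundamental groups decide which one applies. We give the corresponding classification for every $L^p$ loss with $1<p<\infty$. For a ring of unknown orientation in $\mathbb R^3$, the hairy ball theorem forces the logarithmic rate on every method, and we find the exact minimax constant.

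## 1 Introduction

Many generative models learn a map that sends a known source distribution to a target distribution observed through samples. There are usually many such maps, and each method singles one out. Optimal transport (OT) minimizes a cost, triangular methods fix an order of the coordinates, and flow matching follows a prescribed velocity field.

Balakrishnan [1] proposed evaluating all of these methods by their distance to the set of *valid* maps, those that push the source to the target. That paper shows that this task can be far easier than estimating the OT map, which suggests that a method can gain accuracy by aiming at a sub-optimal map.

The valid map loss, however, relaxes two requirements. The comparison map need not be optimal, and it may also change from one sample to the next. A method with a population map uses only the first freedom. This leads to the question we study: if we may choose any valid map for each target, but must choose it before seeing the data, what is the best achievable rate, and which feature of the model determines it?

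For smooth parametric models, that feature is the topology of the supports. Fix a point $x$ of the source, which we call a seed. As the parameter $\theta$ varies, the image of $x$ selects a point in the support of each target. There may be no continuous selection of this kind. Let $k$ be the least dimension of a family of parameters over which continuous selection fails. We show that a positive fraction of the seeds must then have singularities of codimension at most $k$ in parameter space. Near a singularity, a small error in $\theta$ moves the generated sample a long way.

We also prove the converse: there is a choice of exactly valid maps whose singularities are no worse than topology requires. The two results determine the minimax rate under every $L^p$ loss with $1<p<\infty$, including a logarithmic factor when $k=p$. In the simplest example with $k=p=2$, the Cramér–Rao inequality turns the risk into a Ginzburg–Landau energy, and this gives the exact constant.

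### 1.1 Notation

We fix $1<p<\infty$ and a non-atomic source $\mu\in\mathcal P_p(\mathbb R^d)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p(\mu)$ norm, $W_p$ for the Wasserstein distance, and $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, may depend on the model and on $p$. Rates are stated for all sufficiently large $n$.

## 2 Background

We observe $Y_1,\dots,Y_n$, drawn i.i.d. from an unknown $\nu$ in a class $\mathfrak N$. An estimator $\widehat T(x)$ is a jointly measurable function of the data and the seed $x$.

### 2.1 The Minimax Framework

The valid map loss and minimax risk of [1] are
$$
\mathcal L_{\rm valid}(\widehat T)=\inf_{T_\#\mu=\nu}\|\widehat T-T\|_p^p,
\qquad
\mathfrak M_{\rm valid}=\inf_{\widehat T}\sup_{\nu\in\mathfrak N}\mathbb E_\nu\,\mathcal L_{\rm valid}(\widehat T).
$$

**Lemma 1** ([1, Lemma 2]). *If $\widehat T_\#\mu$ and $\nu$ have finite $p$th moments, then $\mathcal L_{\rm valid}(\widehat T)\ge W_p^p(\widehat T_\#\mu,\nu)$. Equality holds if $\widehat T_\#\mu$ is absolutely continuous.*

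A *rule* $S$ assigns to each $\nu\in\mathfrak N$ a Borel map $S_\nu$ with $(S_\nu)_\#\mu=\nu$. Our object of study is the *fixed map risk*
$$
\mathfrak M_{\rm fix}=\inf_S\,\inf_{\widehat T}\,\sup_{\nu\in\mathfrak N}\mathbb E_\nu\|\widehat T-S_\nu\|_p^p .
$$
The rule may depend on $\mathfrak N$ and $n$, and need not be measurable in $\nu$. Clearly $\mathfrak M_{\rm valid}\le\mathfrak M_{\rm fix}$. The OT map, the Knothe–Rosenblatt map and the population flow matching map are rules whenever they are well defined. A lower bound on $\mathfrak M_{\rm fix}$ therefore applies to all of them.

### 2.2 Stable Choices of Transport Maps

Most work on stability concerns the OT rule. For uniform sources on convex bodies, and for log-concave sources, its sharp Hölder exponent in $W_2$ over bounded targets is now known to be $1/3$ [18, 21]. Li and Anantharam [15] consider arbitrary rules, and show that none is $W_p$-Lipschitz over all targets when $d\ge2$.

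The simplest topological obstruction is also known. Two antipodal atoms exchange places after a half turn, so they cannot be labelled continuously. Lavenant [12] used this to show that the superposition principle fails for measure-valued maps of several variables. The same rotating pair appears in instability examples for OT [1, 16]. It is the mechanism behind our case $k=1$.

In the positive direction, Quas [19] and Jost et al. [10] use Moser's construction [17] to represent smooth families of densities by smooth random maps. They require the supports to be globally parametrized by one manifold, which excludes all of the obstructions studied here. Lavenant and Savaré [13] study continuous representations when the source varies as well.

Our proofs borrow from the theory of Sobolev maps into manifolds. We use restriction to generic skeleta [3, 6, 22] and the Federer–Fleming retraction [4], and our logarithm is the vortex energy of Ginzburg–Landau theory [8, 9, 20]. To our knowledge, the statistical effect of obstructions of dimension $k\ge2$, the matching construction of valid rules, and the exact constant are new.

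## 3 Main Results

Section 3.1 describes the models and classifies their minimax rates. Section 3.2 specializes the classification to squared loss, and Section 3.3 gives examples and an exact constant. Appendix A treats targets with Gaussian noise. Proofs are in Appendix B.

### 3.1 Structural Results

The fixed map risk has an interpretation that does not mention rules. Let $\widehat T'$ be the estimator $\widehat T$ computed from a second, independent sample.

**Lemma 2** (Fixed maps and reproducibility). *For every class $\mathfrak N\subseteq\mathcal P_p(\mathbb R^d)$,*
$$
2^{1-p}\,\mathfrak M_{\rm fix}\le
\inf_{\widehat T}\sup_{\nu\in\mathfrak N}\mathbb E_\nu\Big[\mathcal L_{\rm valid}(\widehat T)+\|\widehat T-\widehat T'\|_p^p\Big]
\le(1+2^p)\,\mathfrak M_{\rm fix}.
$$

Thus $\mathfrak M_{\rm fix}$ measures how well any procedure can both be accurate and return the same output from the same seed after retraining. The second property has been studied empirically for diffusion models [23].

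**The models.** Let $\Theta\subset\mathbb R^N$ be a compact connected smooth manifold of positive dimension, without boundary. We normalize its volume to one. Let $\mathfrak N=\{\nu_\theta:\theta\in\Theta\}$, where $\nu_\theta$ has density
$$
f_\theta(y)=h(\theta,y)\,g(\theta,y)^a\,\mathbf 1\{g(\theta,y)>0\}.
$$
We assume the following throughout.

* **(A1)** The functions $g$ and $h>0$ are smooth on $\Theta\times\mathbb R^d$. The set $E=\{g\ge0\}$ is compact, and $\nabla_yg\ne0$ wherever $g=0$.
* **(A2)** The map $\theta\mapsto\nu_\theta$ is injective, and the model is of one of two types.
  * *Regular:* $a\ge2$ is an integer, and $\partial_\tau f_\theta\not\equiv0$ for every nonzero tangent vector $\tau$ at every $\theta$. We set $\gamma=2$.
  * *Sharp-edged:* $a=0$, and for every such $\tau$ the function $\partial_\tau g(\theta,\cdot)$ is not identically zero on $\{g(\theta,\cdot)=0\}$. We set $\gamma=1$.

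Put $\delta_n=n^{-1/\gamma}$. This is the accuracy with which the parameter can be estimated.

**Lemma 3** (Estimating the parameter). *With $t=|\theta-\theta'|$,*
$$
W_1(\nu_\theta,\nu_{\theta'})\gtrsim t,\qquad
{\rm TV}(\nu_\theta,\nu_{\theta'})\lesssim t,\qquad
H^2(\nu_\theta,\nu_{\theta'})\asymp t^\gamma .
$$
*There is an estimator $\widehat\theta\in\Theta$ with $\sup_\theta\mathbb E_\theta|\widehat\theta-\theta|^p\lesssim\delta_n^p$.*

**The obstruction dimension.** Let $M_\theta=\{y:g(\theta,y)\ge0\}$ be the support of $\nu_\theta$, and let $M_\theta(y)$ be its connected component containing $y$. The set $E$ has finitely many components $E_i$. By Ehresmann's theorem, each is a smooth fiber bundle over $\Theta$.

A continuous map $\phi:K\to\Theta$ *lifts* to $E_i$ if there is a continuous $s:K\to\mathbb R^d$ with $(\phi(\kappa),s(\kappa))\in E_i$ for all $\kappa\in K$. By the homotopy lifting property, this depends only on the homotopy class of $\phi$. Define
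$$
k=\min\{\dim K:\ \text{some continuous }\phi:K\to\Theta\text{ fails to lift to some }E_i\},
$$
where $K$ ranges over finite simplicial complexes and $\min\emptyset=\infty$. Either $1\le k\le\dim\Theta$ or $k=\infty$. The associated rate is
$$
\psi(\delta)=
\begin{cases}
\delta^k, & k<p,\\
\delta^p\log(1/\delta), & k=p,\\
\delta^p, & k>p.
\end{cases}
$$
We say that the model *conserves mass* if $(\theta,y)\mapsto\nu_\theta(M_\theta(y))$ is locally constant on $E$. This is automatic when the supports are connected.

The next lemma gives the lower bound. For smooth $u:\Theta\to\mathbb R^d$, let $\mathsf Mu$ be the Hardy–Littlewood maximal function of $|\nabla u|$, and write $\bar u(\theta)=(\theta,u(\theta))$.

**Lemma 4** (An obstruction is visible at every scale). *Suppose $k<\infty$. There are a component $E_*$ of $E$ and constants $\varepsilon,r_0>0$ with the following property. If $u$ is smooth and ${\rm vol}\{{\rm dist}(\bar u,E_*)\le\varepsilon\}\ge w>0$, then*
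$$
{\rm vol}\{\mathsf Mu>\varepsilon/r\}+{\rm vol}\{{\rm dist}(\bar u,E)>\varepsilon\}\ \ge\ c\,w\,r^k
\qquad\text{for all }0<r\le r_0. \tag{1}
$$

For the upper bound we need selections with no worse singularities. They must also have exactly the law $\nu_\theta$ at every $\theta$.

**Lemma 5** (A matching rule). *Let $t=|\theta-\theta'|$.*

1. *There is a rule with $\|S_\theta-S_{\theta'}\|_p^p\lesssim t$.*
2. *If the model conserves mass, then $W_p(\nu_\theta,\nu_{\theta'})\lesssim t$, and there is a rule with*
$$
\|S_\theta-S_{\theta'}\|_p^p\lesssim(1+t/\delta)^p\,\psi(\delta)\qquad\text{for all }0<\delta\le1/2. \tag{2}
$$

*Both rules are jointly measurable in $(\theta,x)$ and do not depend on $p$.*

Lemmas 3, 4 and 5 combine to give our main result.

**Theorem 1** (Classification of minimax rates). *Assume (A1) and (A2). If the model conserves mass, then*
$$
\mathfrak M_{\rm valid}\asymp\delta_n^p,
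\qquad
\mathfrak M_{\rm fix}\asymp
\begin{cases}
\delta_n^k, & k<p,\\
\delta_n^p\log n, & k=p,\\
\delta_n^p, & k>p.
\end{cases}
$$
*If it does not, then $\mathfrak M_{\rm valid}\asymp\mathfrak M_{\rm fix}\asymp\delta_n$. In either case, one rule attains the rate for all $n$ and $p$.*

### 3.2 Implications

Under squared loss, only obstructions of dimension one and two matter, and these have an algebraic description. Write $F_i$ for the fiber of $E_i$.

**Corollary 1** (Trichotomy under squared loss). *Let $p=2$, and let the model be regular and conserve mass. Then $\mathfrak M_{\rm valid}\asymp1/n$, and exactly one of the following holds.*

1. *Some loop in $\Theta$ permutes the components of the support nontrivially. Then $\mathfrak M_{\rm fix}\asymp n^{-1/2}$.*
2. *No loop does so, but for some $i$ the sequence*
$$
1\to\pi_1(F_i)\to\pi_1(E_i)\to\pi_1(\Theta)\to1
$$
*is not split exact. Then $\mathfrak M_{\rm fix}\asymp(\log n)/n$.*
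3. *No loop does so, and all these sequences are split exact. Then $\mathfrak M_{\rm fix}\asymp1/n$.*

For example, if the supports are connected and simply connected, some fixed map attains the valid map rate. This holds even when there is no continuous selection over all of $\Theta$.

In the first two cases, no choice of transport cost, coordinate order or interpolation path produces a population map that can be estimated at the valid map rate. By Lemma 2, any procedure that attains that rate must vary between training samples by much more than its valid map error.

### 3.3 Separations between Fixed and Valid Transport

#### 3.3.1 Rings in Every Dimension

One family realizes every finite value of $k$. Fix $d\ge2$ and $0<b<1$. For a unit vector $\theta$, write $y_\perp=y-(y\cdot\theta)\theta$. The *ring model* has constant $h$ and
$$
g(\theta,y)=b^2-(|y_\perp|-1)^2-(y\cdot\theta)^2 .
$$
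We smooth $g$ near the axis $y_\perp=0$, keeping it negative there, which does not change the densities. The support is the tube of radius $b$ around the unit sphere of $\theta^\perp$. It consists of two disks when $d=2$ and is a solid torus when $d=3$. Since $\pm\theta$ give the same target, $\Theta=\mathbb{RP}^{d-1}$.

**Corollary 2** (Rings). *The ring model satisfies (A1) and (A2), conserves mass, and has $k=d-1$. For $p=2$ the rates are as follows.*

| | $\mathfrak M_{\rm valid}$ | $\mathfrak M_{\rm fix}$, $d=2$ | $\mathfrak M_{\rm fix}$, $d=3$ | $\mathfrak M_{\rm fix}$, $d\ge4$ |
|---|---|---|---|---|
| $a\ge2$ | $n^{-1}$ | $n^{-1/2}$ | $n^{-1}\log n$ | $n^{-1}$ |
| $a=0$ | $n^{-2}$ | $n^{-1}$ | $n^{-2}\log n$ | $n^{-2}$ |

The case $d=2$, $a=0$ parallels Theorem 1 of [1], where two half-disks rotate by a small angle and the OT and valid map risks are $\gtrsim n^{-1}$ and $\lesssim n^{-2}$. There the gap can be removed by changing the rule. For two disks of completely unknown orientation, every rule has this gap.

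#### 3.3.2 An Exact Constant in Three Dimensions

When $d=3$, the image of a seed defines a nowhere vanishing tangent field on the sphere of directions $\theta$. By the hairy ball theorem, this field must have singularities. Their cost can be computed exactly.

**Theorem 2** (Exact risk for a ring). *In the ring model with $d=3$, $p=2$ and $a\ge2$,*
$$
\mathfrak M_{\rm fix}=(1+o(1))\,\frac{(1-b)^2}{2\mathcal I}\,\frac{\log n}{n},
\qquad
\mathcal I=\frac{a(a+1)}{(a-1)\,b^2}.
$$

Here $\mathcal I$ is the Fisher information for tilting the ring, and $1-b$ is the radius of its hole. For a standard Gaussian source, the constant is attained by the Knothe–Rosenblatt map in cylindrical coordinates about $\theta$.

## 4 Discussion

A gap between the OT risk and the valid map risk can have two causes. The OT rule may be a poor choice, in which case another population map does better. Alternatively, every rule may be unstable. For the models studied here, Theorem 1 identifies the part of the gap that no change of rule can remove.

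The lower bounds use no structure on the space of seeds. They therefore apply to a stochastic sampler regarded as a function of its driving noise. They do not apply to the conditional Wasserstein loss for kernels in [1], under which the independent coupling is a fixed target that attains the distribution estimation rate.

Our general rule is tailored to the model and is only measurable in the seed. We do not determine when flow matching or OT attains $\mathfrak M_{\rm fix}$, nor how the constants in Theorem 1 depend on the dimension. The lower bounds extend to any larger class containing one of our models, but a classification for nonparametric classes remains open.

## Appendix A. Targets with Gaussian Noise

Adding Gaussian noise makes every support equal to $\mathbb R^d$. The rates nevertheless persist until the sample size is exponentially large in the inverse noise variance.

**Proposition 1** (Small noise). *Suppose the model is regular and conserves mass. There are $c,n_0>0$ such that the rates in Theorem 1 hold for the class $\{\nu_\theta*N(0,\sigma^2I_d)\}$, uniformly over $0<\sigma\le1$ and $n_0\le n\le e^{c/\sigma^2}$. Here $k$ is that of the noiseless model.*

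*Proof.* Convolution does not increase ${\rm TV}$, $H$ or $W_p$. It multiplies the finitely many Fourier coefficients used in Section B.2 by factors bounded away from zero. So Lemma 3 holds uniformly in $\sigma$. Lemma 5 also holds if we add the same independent noise $\sigma Z$, with $Z\sim N(0,I_d)$, to every $S_\theta$. The upper bounds and the valid map lower bound follow as in Section B.6.

The fixed map lower bound uses the supports only in (7). Put $\tau_\sigma=\mathbb P(\sigma|Z|>\varepsilon/2)\le Ce^{-c'/\sigma^2}$. A noisy sample lies within $\varepsilon/2$ of $M_\theta$ with probability at least $1-\tau_\sigma$. It lies within $\varepsilon/2$ of the fiber of $E_*$ with probability at least $4w-\tau_\sigma$, where $w$ is defined before (7). Hence (7) holds with $R+\tau_\sigma$ in place of $R$, and the argument gives
$$
R+\tau_\sigma\gtrsim\psi(\delta_n)\gtrsim n^{-p/2}.
$$
With $c=c'/p$ we have $\tau_\sigma\le Cn^{-p}$, which is negligible for $n\ge n_0$. ∎

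## Appendix B. Detailed Proofs

Since $\mu$ is non-atomic, any random element of a standard Borel space can be generated as a Borel function of $x\sim\mu$. To define a rule, it therefore suffices to construct variables $S_\theta\sim\nu_\theta$ from common randomness. The topological facts used below are standard; see [7].

### B.1 Proof of Lemma 2

For any rule $S$, we have $\mathcal L_{\rm valid}(\widehat T)\le\|\widehat T-S_\nu\|_p^p$ and $\mathbb E\|\widehat T-\widehat T'\|_p^p\le2^p\,\mathbb E\|\widehat T-S_\nu\|_p^p$. This gives the upper bound.

Conversely, let $A$ be the supremum in the lemma for a given $\widehat T$. Fix $\nu$ and $\epsilon>0$. Conditioning on the first sample, we find a realization $T$ of $\widehat T$ with
$$
\mathcal L_{\rm valid}(T)+\mathbb E_\nu\|T-\widehat T'\|_p^p\le A.
$$
Choose a valid map $S_\nu$ with $\|T-S_\nu\|_p^p\le\mathcal L_{\rm valid}(T)+\epsilon$. Then $\mathbb E_\nu\|\widehat T'-S_\nu\|_p^p\le2^{p-1}(A+\epsilon)$. ∎

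### B.2 Proof of Lemma 3

By smooth local triviality, each Fourier coefficient $\int e^{i\omega\cdot y}d\nu_\theta(y)$ is smooth in $\theta$. Its derivative along $\tau$ is the Fourier coefficient of a signed measure. In the regular case this measure is $\partial_\tau f_\theta\,dy$. In the sharp-edged case its singular part is $h\,\partial_\tau g/|\nabla_yg|$ times surface measure on $\partial M_\theta$. By (A2), the measure is nonzero for $\tau\ne0$.

By compactness of the unit tangent bundle, finitely many Fourier coefficients define an immersion of $\Theta$. They separate all sufficiently close pairs of parameters. The remaining pairs form a compact set, so finitely many more coefficients separate those. We obtain a smooth embedding of $\Theta$, which is bi-Lipschitz. The functions $e^{i\omega\cdot y}$ are bounded and Lipschitz, so $W_1\gtrsim t$ and $H\gtrsim{\rm TV}\gtrsim t$.

In the regular case, $\sqrt{f_\theta}=\sqrt h\,g_+^{a/2}$ is Lipschitz in $\theta$ and has bounded support. Hence ${\rm TV}\lesssim H\lesssim t$.

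In the sharp-edged case, $M_\theta\triangle M_{\theta'}$ lies in a bounded part of $\{|g(\theta,\cdot)|\le Ct\}$, which has volume $O(t)$. Hence $H^2\le{\rm TV}\lesssim t$. For the reverse bound, write $g(\theta',y)=g(\theta,y)+t\,\partial_\tau g(\theta,y)+O(t^2)$ with $\tau$ a unit tangent vector. By (A2) and compactness, $|\partial_\tau g|\ge c$ near a patch of $\partial M_\theta$ of area at least $c$. For small $t$, the symmetric difference contains a layer of thickness $ct$ over this patch, so $H^2\gtrsim t$. For $t$ bounded below, this already follows from $H\gtrsim t$.

Finally, we use the Le Cam–Birgé theorem [2, 14]. Suppose that, for every $r>0$, each Hellinger ball of radius $2r$ in a model can be covered by a fixed number of balls of radius $r$. The theorem gives an estimator $\widehat\nu$ in the model with $\sup_\nu\mathbb P_\nu(nH^2(\widehat\nu,\nu)>z)\le Ce^{-cz}$ for all $z>0$. The covering condition holds because $H^2\asymp t^\gamma$ and $\Theta$ is a compact manifold. Integrating the tail bound proves the last claim. ∎

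### B.3 Three Geometric Lemmas

**Lemma 6** (Moving into the interior). *There are $\eta>0$ and a continuous $J:\Theta\times\mathbb R^d\to\mathbb R^d$ such that:*

1. *distinct components of $E$ are more than $3\eta$ apart;*
2. *if ${\rm dist}((\theta,y),E_i)\le\eta$, then every point of $\Theta\times\mathbb R^d$ within $\eta$ of $(\theta,J(\theta,y))$ lies in $E_i\cap\{g\ge\eta\}$;*
3. *if $y\in M_\theta$, then $J(\theta,y)\in M_\theta(y)$.*

*Proof.* Let $\chi\ge0$ be smooth, compactly supported and equal to one near $E$. Let $J(\theta,\cdot)$ be the time-one flow of $\chi\nabla_yg$. Along this flow $g$ is nondecreasing, and it has positive derivative where $g=0$. This proves the third claim. It also shows that $E_i$ is carried to a compact subset of the open set $E_i\cap\{g>0\}$. The other claims follow for small $\eta$ by compactness and uniform continuity. ∎

**Lemma 7** (A random smooth map). *Let $Z\subset\Theta\times\mathbb R^m$ be a compact submanifold without boundary whose projection to $\Theta$ is a submersion. Let $Z_\theta(z)$ denote the component of the fiber $Z_\theta$ containing $z$. There are random maps $\Gamma_\theta:Z_\theta\to Z_\theta$, homotopic to the identity, such that:*

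1. *$(\theta,z)\mapsto\Gamma_\theta(z)$ is Lipschitz with a deterministic constant;*
2. *$\Gamma_\theta(z)$ has a density $q_\theta(z,z')$ on $Z_\theta(z)$ that is positive and jointly smooth in $(\theta,z,z')$.*

*Proof.* Choose $\epsilon>0$ so that the nearest point projections $\Pi_\theta$ onto $Z_\theta$ are jointly smooth on tubular neighborhoods of radius $2\epsilon$. Let $\xi\in\mathbb R^m$ have a smooth density $\chi$ that is positive exactly on $\{|\xi|<\epsilon\}$. Consider the step $z\mapsto\Pi_\theta(z+\xi)$. It is uniformly Lipschitz in $(\theta,z)$, and shrinking $\xi$ to zero gives a homotopy to the identity.

In tubular coordinates, the density of this step at $z'$ is the integral of $\chi(z'+v-z)$, times a smooth positive Jacobian, over normal vectors $v$ at $z'$ with $|v|<2\epsilon$. This density is jointly smooth, and is positive when $|z-z'|<\epsilon$.

By local triviality and compactness, there is an $L$ such that any two points in one component of a fiber are joined by a chain of $L$ steps of length less than $\epsilon/2$. Let $\Gamma_\theta$ be the composition of $L$ independent steps. ∎

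The next lemma turns a point of the support into an exact sample, with Lipschitz dependence on the point and the parameter.

**Lemma 8** (Lipschitz resampling). *There is a random map $\Psi:\{g\ge\eta\}\to\mathbb R^d$, Lipschitz with a deterministic constant, such that $\Psi(\theta,y)\sim\nu_\theta(\,\cdot\mid M_\theta(y))$ for every $(\theta,y)$.*

*Proof.* We first remove the boundary by adding variables. For $v\in\mathbb R^{2a+2}$, put $F=|v|^2-g(\theta,y)$ and $Z=\{F=0\}$. By (A1), $\nabla_{(y,v)}F\ne0$ on $Z$, so Lemma 7 applies. The projection $Z_\theta\to M_\theta$ is a closed surjection with connected fibers. It therefore induces a bijection between components.

Give $Z_\theta$ the smooth positive density $h/|\nabla_{(y,v)}F|$ with respect to surface measure. For a compactly supported continuous $\varphi(y)$, the coarea formula gives
$$
\int_{Z_\theta}\frac{\varphi h}{|\nabla_{(y,v)} F|}
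=\frac{d}{ds}\Big|_{s=0}\int_{\{F\le s\}}\varphi h\,dy\,dv
=c_a\frac{d}{ds}\Big|_{s=0}\int\varphi h\,(g+s)_+^{a+1}dy
=c_a(a+1)\int\varphi\,d\nu_\theta,
$$
where $c_a$ is the volume of the unit ball of $\mathbb R^{2a+2}$. Let $\lambda_{\theta,z}$ be this density restricted to $Z_\theta(z)$ and normalized. For $z=(y,v)$, its projection to $\mathbb R^d$ is $\nu_\theta(\cdot\mid M_\theta(y))$.

We now apply Moser's construction with parameters, as in [10, 17, 19]. On the closed connected manifold $Z_\theta(z)$, let $U$ be the mean-zero solution of $\Delta U=q_\theta(z,\cdot)-\lambda_{\theta,z}$. Let $G_{\theta,z}$ be the time-one flow of the vector field
$$
\frac{\nabla U}{(1-s)\,q_\theta(z,\cdot)+s\,\lambda_{\theta,z}},\qquad 0\le s\le1.
$$
By the continuity equation, $G_{\theta,z}$ pushes $q_\theta(z,\cdot)$ to $\lambda_{\theta,z}$.

In a local trivialization, the elliptic equation has coefficients and data that are smooth in $(\theta,z)$, and its normalized solution is unique. Hence $G_{\theta,z}(z')$ is jointly smooth on the compact manifold $\{(\theta,z,z'):z'\in Z_\theta(z)\}$, and so it is Lipschitz.

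Finally, set $z=(y,\sqrt{g(\theta,y)}\,e_1)$, which is Lipschitz on $\{g\ge\eta\}$. Define $\Psi(\theta,y)$ as the $\mathbb R^d$ coordinate of $G_{\theta,z}(\Gamma_\theta(z))$. ∎

### B.4 Proof of Lemma 4

Choose a connected $k$-dimensional complex $K$, realized in Euclidean space, and a map $\phi:K\to\Theta$ that does not lift to a component $E_*$. After a homotopy, we may assume that $\phi$ is Lipschitz.

Apply Lemma 7 to the constant family with fiber $\Theta$. This gives a random map $\Gamma:\Theta\to\Theta$. The composition $\Phi=\Gamma\circ\phi$ is uniformly Lipschitz and never lifts to $E_*$. For each $\kappa\in K$, the density of $\Phi(\kappa)$ lies between two positive constants $c_1$ and $C_1$.

Let $A=\{{\rm dist}(\bar u,E_*)\le\varepsilon\}$, and let $B$ be the union of the two sets in (1). Take a maximal $r$-separated set $\kappa_1,\dots,\kappa_m$ in $K$, so that $m\le C_2r^{-k}$. Then
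$$
\mathbb P\big(\Phi(\kappa_1)\in A,\ \Phi(\kappa_j)\notin B\text{ for all }j\big)\ge c_1w-C_1C_2r^{-k}\,{\rm vol}(B).
$$
Suppose (1) fails with $c=c_1/(C_1C_2)$. Then this probability is positive. Fix such a realization of $\Phi$ and put $\theta_j=\Phi(\kappa_j)$.

We use the pointwise inequality
$$
|u(\theta)-u(\theta')|\le C|\theta-\theta'|\big(\mathsf Mu(\theta)+\mathsf Mu(\theta')\big),
$$
which holds for smooth $u$ on a compact connected manifold [5, Section 3]. Since $\mathsf Mu(\theta_j)\le\varepsilon/r$ for every $j$, it gives $|u(\theta_j)-u(\theta_l)|\le C\varepsilon$ whenever $|\kappa_j-\kappa_l|\le4r$.

Let $\chi_j$ be a continuous partition of unity on $K$, subordinate to the balls of radius $2r$ about the $\kappa_j$. Put $v=\sum_j\chi_j\,u(\theta_j)$. If $|\kappa-\kappa_j|\le2r$, then $(\Phi(\kappa),v(\kappa))$ is within $C(\varepsilon+r)$ of $\bar u(\theta_j)$, which is itself within $\varepsilon$ of $E$.

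Choose $\varepsilon$ and $r_0$ so that $C(\varepsilon+r_0)+\varepsilon\le\eta$. Then $(\Phi,v)$ stays within $\eta$ of $E$, and at $\kappa_1$ it is within $\eta$ of $E_*$. Since $K$ is connected and the components of $E$ are more than $3\eta$ apart, it stays within $\eta$ of $E_*$ throughout $K$. By Lemma 6, $J(\Phi,v)$ lifts $\Phi$ to $E_*$. This is a contradiction. ∎

### B.5 Proof of Lemma 5

**The first rule.** We use rejection sampling with shared proposals, as in [11]. Let $\mathbb B$ be a ball containing all supports. Draw $(U_j,V_j)$ i.i.d. and uniformly from $\mathbb B\times[0,\sup f]$. Set $S_\theta=U_j$ for the first $j$ with $V_j<f_\theta(U_j)$. Then $S_\theta\sim\nu_\theta$. Considering the first proposal accepted by either parameter gives
$$
\mathbb P(S_\theta\ne S_{\theta'})\le\frac{\int|f_\theta-f_{\theta'}|}{\int\max(f_\theta,f_{\theta'})}\le2\,{\rm TV}(\nu_\theta,\nu_{\theta'})\lesssim t.
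$$
This proves part 1, and also (2) when $k=1$. From now on, assume that the model conserves mass.

**The Wasserstein bound.** It suffices to consider small $t$. Choose one point in each component of $M_\theta$ and apply $J(\theta,\cdot)$, obtaining points $y_j$. By Lemma 6, $g(\cdot,y_j)\ge\eta$ along a shortest path from $\theta$ to $\theta'$. By local triviality, a path in $\Theta$ induces a bijection between the components of the supports at its endpoints. So the $y_j$ also lie one in each component of $M_{\theta'}$, and corresponding components have equal mass. Draw $j$ according to these masses, independently of $\Psi$. Then $(\Psi(\theta,y_j),\Psi(\theta',y_j))$ couples $\nu_\theta$ and $\nu_{\theta'}$ within distance $Ct$.

**Connected fibers.** We claim that $k\ge2$ if and only if every $E_i$ has connected fibers. If the fibers are connected, any map from a graph can be lifted at the vertices and then along each edge.

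Suppose instead that a fiber of $E_i$ is disconnected. From each of its components, choose a path in $E_i$ to a different component of that fiber. These paths project to a bouquet of loops in $\Theta$. A lift of the bouquet would place its vertex in some component. The loop chosen for that component carries it to a different one, so its lift could not close. Hence $k=1$, which proves the claim.

For $k\ge2$, the fiber of $E_i$ therefore has a mass $w_i$ that does not depend on $\theta$. Draw an index $I$ with $\mathbb P(I=i)=w_i$, independently of $\Psi$.

**The case $k=\infty$.** The identity of $\Theta$ lifts to each $E_i$. Applying $J$ and approximating uniformly by polynomials gives Lipschitz maps $s_i$ with $(\theta,s_i(\theta))\in E_i\cap\{g\ge\eta\}$. The rule $S_\theta=\Psi(\theta,s_I(\theta))$ is uniformly Lipschitz in $\theta$, which proves (2).

**The case $2\le k<\infty$.** Tile $\mathbb R^N$ by cubes of side $\ell$. Let $K$ be the union of the $(k-1)$-dimensional faces that come within $2\ell\sqrt N$ of $\Theta$. Fix $\ell$ so small that $4\ell\sqrt N\le\eta/2$ and the nearest point projection $\Pi:K\to\Theta$ is continuous.

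Since $\dim K<k$, the map $\Pi$ lifts to every $E_i$. Apply $J$ to this lift and approximate the result within $\eta/2$ by a polynomial map $s_i$. If $z\in K$ and $|\theta-z|\le2\ell\sqrt N$, then $|\theta-\Pi z|\le\eta/2$. Lemma 6 then gives
$$
(\theta,s_i(z))\in E_i\cap\{g\ge\eta\}. \tag{3}
$$

We next retract onto the faces of the grid. In a cube with center $z_0$, write $z=z_0+(\ell/2)v$ with $v\in[-1,1]^N$. Let $D(z)$ be the $k$th smallest of $|v_1|,\dots,|v_N|$. When $D(z)>0$, set
$$
\Lambda(z)=z_0+\frac\ell2\Big({\rm clip}\big(v_j/D(z)\big)\Big)_{j=1}^N,
$$
where clip is the projection onto $[-1,1]$. When $D(z)=0$, let $\Lambda(z)$ be a vertex of the cube, chosen measurably.

At least $N-k+1$ of the clipped coordinates equal $\pm1$, so $\Lambda(z)$ lies in a $(k-1)$-dimensional face of the same cube. The formulas agree on faces shared by adjacent cubes. The function $D$ is $(2/\ell)$-Lipschitz, and on $\{D>0\}$ the map $\Lambda$ has local Lipschitz constant at most $C/D$. If $|z-z'|\le\ell D(z)/4$, then $D\ge D(z)/2$ on the segment from $z$ to $z'$. Consequently, for $z,z'$ in a fixed bounded set,
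$$
|\Lambda(z)-\Lambda(z')|\le C\min\{1,|z-z'|/D(z)\}. \tag{4}
$$

Let $V$ be uniform on $[0,\ell]^N$ and independent of $(I,\Psi)$. Define
$$
S_\theta=\Psi\big(\theta,\ s_I(\Lambda(\theta+V))\big).
$$
The point $\Lambda(\theta+V)$ is within $2\ell\sqrt N$ of $\theta$, so it lies in $K$ and (3) applies. Given $I$ and $V$, Lemma 8 shows that $S_\theta$ has the law $\nu_\theta$ conditioned on the fiber of $E_I$. Hence $S_\theta\sim\nu_\theta$.

For $z=\theta+V$, the numbers $|v_j|$ are independent and uniform on $[0,1]$. Thus $D=D(\theta+V)$ satisfies $\mathbb P(D\le r)\le\binom Nk r^k$. Since $\Psi$ and $s_i$ are Lipschitz and $D\le1$, (4) gives
$$
\mathbb E|S_\theta-S_{\theta'}|^p\lesssim\mathbb E\min\{1,t/D\}^p\le(1+t/\delta)^p\,\mathbb E\min\{1,\delta/D\}^p .
$$
Finally,
$$
\mathbb E\min\{1,\delta/D\}^p=\delta^p+p\,\delta^p\int_\delta^1\mathbb P(D\le r)\,r^{-p-1}dr\lesssim\psi(\delta),
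$$
which proves (2). ∎

### B.6 Proof of Theorem 1

Write $\delta=\delta_n$.

**Upper bounds.** Take the appropriate rule from Lemma 5 and set $\widehat T=S_{\widehat\theta}$, with $\widehat\theta$ from Lemma 3. This gives $\mathfrak M_{\rm fix}\lesssim\delta$ in all cases, and $\mathfrak M_{\rm fix}\lesssim\psi(\delta)$ when mass is conserved. In the latter case, Lemma 1 also gives
$$
\mathfrak M_{\rm valid}\le\sup_\theta\mathbb E_\theta W_p^p(\nu_{\widehat\theta},\nu_\theta)\lesssim\delta^p.
$$

**Lower bounds for the valid map risk.** If $|\theta-\theta'|\le2\delta$, then $H^2(\nu_\theta,\nu_{\theta'})\le C/n$. Therefore
$$
\int\min(d\nu_\theta^{\otimes n},d\nu_{\theta'}^{\otimes n})\ge\tfrac12(1-C/n)^{2n}\ge c.
$$
For any estimator $\widehat z$ and points $z,z'$ in a metric space, the triangle inequality then gives the two-point bound
$$
\mathbb E_\theta\,{\rm dist}(\widehat z,z)^p+\mathbb E_{\theta'}\,{\rm dist}(\widehat z,z')^p\gtrsim{\rm dist}(z,z')^p. \tag{5}
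$$
Take $|\theta-\theta'|=\delta$. By Lemmas 1 and 3, $\mathfrak M_{\rm valid}\gtrsim W_p^p(\nu_\theta,\nu_{\theta'})\gtrsim\delta^p$.

Suppose mass is not conserved. The mass of a component is locally smooth in $\theta$, so for some component it has a nonzero derivative somewhere. A step of length $\delta$ in that direction changes this mass by at least $c\delta$. Distinct components stay a fixed distance apart, so any coupling of the two targets moves mass $c\delta$ by a distance at least $c$. By (5), $\mathfrak M_{\rm valid}\gtrsim\delta$, which completes this case.

**Lower bound for the fixed map risk.** If $k>p$, we use $\mathfrak M_{\rm fix}\ge\mathfrak M_{\rm valid}$. Suppose $k\le p$. Fix any rule $S$ and any estimator, and let $R$ be their maximal risk. We may assume that $R$ is below a small constant. By (5),
$$
\|S_\theta-S_{\theta'}\|_p^p\lesssim R\qquad\text{whenever }|\theta-\theta'|\le2\delta.
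$$

Take a maximal $\delta$-separated set $\{\theta_j\}\subset\Theta$. Let $\chi_j$ be a smooth partition of unity subordinate to the balls of radius $2\delta$ about these points, with $|\nabla\chi_j|\lesssim1/\delta$. For each seed, define the smooth map
$$
u_x(\theta)=\sum_j\chi_j(\theta)\,S_{\theta_j}(x).
$$
Since $\sum_j\chi_j=1$ and $\sum_j\nabla\chi_j=0$,
$$
|u_x(\theta)-S_\theta(x)|+\delta|\nabla u_x(\theta)|\lesssim\sum_{j:\,|\theta_j-\theta|\le2\delta}|S_{\theta_j}(x)-S_\theta(x)|.
$$
The sum has a bounded number of terms. Hence, for every $\theta$,
$$
\int\Big(|u_x(\theta)-S_\theta(x)|^p+\delta^p|\nabla u_x(\theta)|^p\Big)\,d\mu(x)\lesssim R. \tag{6}
$$

Take $E_*$ and $\varepsilon$ from Lemma 4. Let $4w>0$ be the minimum over $\theta$ of the $\nu_\theta$-mass of the fiber of $E_*$. Put
$$
\alpha(x)={\rm vol}\{{\rm dist}(\bar u_x,E_*)\le\varepsilon\},
\qquad
\beta(x)={\rm vol}\{{\rm dist}(\bar u_x,E)>\varepsilon\}.
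$$
For each $\theta$, the point $(\theta,S_\theta(x))$ lies in $E$ almost surely, and in $E_*$ with probability at least $4w$. Apply Markov's inequality to (6), and then Fubini's theorem to the jointly measurable map $u$. This gives
$$
\int\beta\,d\mu\le CR,\qquad\int\alpha\,d\mu\ge4w-CR. \tag{7}
$$
Since $R$ is small and $\alpha\le1$, we have $\mu\{\alpha\ge w\}\ge w$.

For each seed in this set, apply (1) to $u_x$, multiply by $\delta^pr^{-p-1}$, and integrate over $r\in[\delta,r_0]$. The maximal function theorem, which uses $p>1$, gives
$$
\int_0^\infty{\rm vol}\{\mathsf Mu_x>\varepsilon/r\}\,r^{-p-1}dr
=\frac1{p\,\varepsilon^p}\int_\Theta(\mathsf Mu_x)^p\lesssim\int_\Theta|\nabla u_x|^p.
$$
Therefore
$$
\delta^p\int_\Theta|\nabla u_x|^p+\beta(x)\gtrsim\delta^p\int_\delta^{r_0}r^{k-p-1}dr\asymp\psi(\delta).
$$
Integrating over $\{\alpha\ge w\}$ and using (6) and (7) yields $R\gtrsim\psi(\delta)$. ∎

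### B.7 Proofs of Corollaries 1 and 2

**Corollary 1.** Some loop permutes the components of the support nontrivially exactly when some $F_i$ is disconnected. By Section B.5, this is equivalent to $k=1$. Suppose all $F_i$ are connected. It remains to show that $k\ge3$ exactly when the stated sequences are split exact.

If $k\ge3$, then $E_i$ has a section over the 2-skeleton of a triangulation of $\Theta$. This section splits $\pi_1(E_i)\to\pi_1(\Theta)$ and shows that $\pi_2(E_i)\to\pi_2(\Theta)$ is onto. By the homotopy exact sequence, $\pi_1(F_i)\to\pi_1(E_i)$ is injective, so the sequence is split exact.

Conversely, suppose the sequence is split exact, and consider a map from a connected 2-complex to $\Theta$. Up to homotopy equivalence, we may assume that the domain is a cell complex with one vertex. Lift each edge to a loop in the class prescribed by the splitting. The lifted boundary of each 2-cell is then null-homotopic in $E_i$. Trivializing the bundle over the cell identifies this boundary, up to homotopy, with a loop in $F_i$. By injectivity, that loop is null-homotopic in $F_i$, so the lift extends over the cell. Thus $k\ge3$, and Theorem 1 gives the rates. ∎

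**Corollary 2.** Condition (A1), injectivity on $\mathbb{RP}^{d-1}$ and conservation of mass are immediate, and $E$ is connected. On the support, $g=b^2-1-|y|^2+2|y_\perp|$. For $\tau\perp\theta$ this gives
$$
\partial_\tau g=-2\,(y\cdot\theta)(y\cdot\tau)/|y_\perp|, \tag{8}
$$
which verifies (A2).

A point of the ring determines the unit vector $y_\perp/|y_\perp|\in\theta^\perp$, and every unit vector of $\theta^\perp$ belongs to the ring. So a map $K\to\Theta$ lifts exactly when the pullback of the rank $d-1$ bundle $\theta^\perp$ has a nowhere vanishing section. Such a section exists when $\dim K<d-1$.

A lift of the identity of $\mathbb{RP}^{d-1}$ would give a continuous map $v:S^{d-1}\to S^{d-1}$ with $v(\theta)\perp\theta$ and $v(-\theta)=v(\theta)$. The first property makes $v$ homotopic to the identity, so its degree is one. The second makes its degree even. No such map exists, and $k=d-1$. ∎

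### B.8 Proof of Theorem 2

Put $r=1-b$. We parametrize the model by $\theta\in S^2$. Let $(\rho,\varphi,\zeta)$ be cylindrical coordinates about $\theta$, with $\varphi$ measured from a unit tangent vector $\tau$.

By (8), the score in direction $\tau$ is $-2a\zeta\cos\varphi/g$. The pair $(\rho,\zeta)$ has density proportional to $\rho g^a$. When integrating a function that is even in $\rho-1$, we may replace the factor $\rho$ by one. The substitution $z=((\rho-1)^2+\zeta^2)/b^2$ then shows that the score has variance
$$
2a^2\,\mathbb E\frac{\zeta^2}{g^2}=\frac{a^2(a+1)}{b^2}\int_0^1z(1-z)^{a-2}dz=\mathcal I.
$$
Scores in orthogonal directions are uncorrelated.

#### B.8.1 Lower Bound

We use a result of Ignat and Jerrard [8, Theorems 2.5 and 12.1 in the arXiv version]. Let $D$ denote the covariant derivative on $S^2$. As $\varepsilon\to0$, the minimum over $H^1$ tangent vector fields satisfies
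$$
\min_v\int_{S^2}\Big(\frac12|Dv|^2+\frac1{4\varepsilon^2}(1-|v|^2)^2\Big)=2\pi\log\frac1\varepsilon+O(1), \tag{9}
$$
where the sphere has its usual area $4\pi$.

Fix a rule and an estimator. Projecting onto a ball containing the supports, we may assume $|\widehat T|\le2$. Put $m_x(\theta)=\mathbb E_\theta\widehat T(x)$. The density $f_\theta$ is $C^1$ in $\theta$, and its derivative vanishes wherever it does. So $m_x$ is $C^1$, and the Cramér–Rao inequality gives
$$
\mathbb E_\theta|\widehat T(x)-m_x(\theta)|^2\ge\frac{|\nabla m_x(\theta)|^2}{n\mathcal I}.
$$
Let $v_x(\theta)$ be the projection of $m_x(\theta)$ onto $\theta^\perp$. The corresponding projection of $S_\theta(x)$ has length at least $r$ almost surely. By the bias–variance decomposition,
$$
\mathbb E_\theta\|\widehat T-S_\theta\|_2^2\ge\int\Big[\frac{|\nabla m_x(\theta)|^2}{n\mathcal I}+(r-|v_x(\theta)|)_+^2\Big]d\mu(x). \tag{10}
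$$

We have $D_\tau v_x=(\partial_\tau m_x)_\perp-(m_x\cdot\theta)\tau$, so $|Dv_x|\le|\nabla m_x|+3$. The Lipschitz tangent field $\tilde v_x=v_x/\max(r,|v_x|)$ satisfies
$$
r|D\tilde v_x|\le|Dv_x|,\qquad
(r-|v_x|)_+^2\ge\frac{r^2}4(1-|\tilde v_x|^2)^2.
$$
For any $\epsilon\in(0,1)$, the integrand in (10) is therefore at least
$$
\frac{(1-\epsilon)r^2}{n\mathcal I}\Big[|D\tilde v_x|^2+\frac{n\mathcal I}4(1-|\tilde v_x|^2)^2\Big]-\frac{C_\epsilon}n.
$$
By (9) with $\varepsilon^2=2/(n\mathcal I)$, the average of the bracket over $S^2$ is at least $\frac12\log n-C$ for every $x$. Averaging (10) over $\theta$, and then letting $\epsilon\downarrow0$, gives
$$
\liminf_{n\to\infty}\frac n{\log n}\,\mathfrak M_{\rm fix}\ge\frac{r^2}{2\mathcal I}.
$$

#### B.8.2 Upper Bound

**The rule.** Generate $X\sim N(0,I_3)$ from the seed, and put $s=|X_\perp|$ and $e_\theta=X_\perp/s$. Let $G$ be the increasing map from the law of $s$ to the density proportional to $\rho\,(b^2-(\rho-1)^2)_+^{a+1/2}$. Let $Q$ be the increasing map from $N(0,1)$ to the density proportional to $(1-z^2)_+^a$. With $B=\sqrt{b^2-(G-1)^2}$, define
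$$
S_\theta(X)=G(s)\,e_\theta+B(s)\,Q(X\cdot\theta)\,\theta .
$$
The variables $s$, $e_\theta$ and $X\cdot\theta$ are independent, so $S_\theta(X)\sim\nu_\theta$. Since $Q$ is odd, $S_{-\theta}=S_\theta$.

We claim that if $\theta$ and $\theta'$ make an angle $t\le\pi/2$, then
$$
\|S_\theta-S_{\theta'}\|_2\le t\Big(r\sqrt{\tfrac12\log_+(1/t)}+C\Big). \tag{11}
$$
It suffices to consider $t\le1/2$. Write $S_\theta=re_\theta+U_\theta$.

We first bound the contribution of $U_\theta$. Put $\alpha=1/(a+3/2)$. Matching distribution functions and densities gives
$$
\begin{array}{llll}
G-r\asymp s^{2\alpha}, & G'\asymp s^{2\alpha-1}, & |B'|\lesssim s^{\alpha-1} & (s\to0),\\[2pt]
1+b-G\asymp e^{-\alpha s^2/2}, & G'\asymp se^{-\alpha s^2/2}, & |B'|\lesssim se^{-\alpha s^2/4} & (s\to\infty).
\end{array}
$$
The same comparison shows that $Q'$ is bounded. Hence $|\nabla_XU_\theta|\lesssim1+s^{\alpha-1}$. Since $s$ has density $se^{-s^2/2}$, it follows that $\mathbb E|X|^2|\nabla_XU_\theta|^2<\infty$.

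For a rotation $O$, we have $U_{O\theta}(X)=OU_\theta(O^{-1}X)$. Differentiate along the rotation taking $\theta$ to $\theta'$, noting that almost every $X$ avoids the moving axis. By rotation invariance of $X$,
$$
\|U_\theta-U_{\theta'}\|_2\le t\big(\|U_\theta\|_2+\||X|\,\nabla_XU_\theta\|_2\big)\le Ct.
$$

We next bound the contribution of $e_\theta$. Let $\lambda\in[0,\pi/2]$ be the angle between $X$ and the axis, and let $\varphi$ be the azimuth of $X$ measured from $\tau$. These are independent, $\lambda$ has density $\sin\lambda$, and $\varphi$ is uniform. Direct differentiation gives
$$
|\partial_\tau e_\theta|^2=\cos^2\varphi+\cot^2\lambda\,\sin^2\varphi .
$$
The event $\lambda\le2t$ has probability $O(t^2)$. Outside it, $X$ makes an angle greater than $t$ with every axis along the arc from $\theta$ to $\theta'$. By Cauchy–Schwarz along the arc and rotation invariance,
$$
\|e_\theta-e_{\theta'}\|_2^2\le Ct^2+\frac{t^2}2\int_t^{\pi/2}\frac{d\lambda}{\sin\lambda}\le\frac{t^2}2\log\frac1t+Ct^2 .
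$$
This proves (11).

**The estimator.** We use a nearly efficient method of moments. Fix $q\ge2$, and let $F(y)$ list the nonconstant monomials of degree at most $q$. Let $m(\theta)$ and $\Sigma_\theta$ be the mean and covariance of $F(Y)$. The covariance is nonsingular because $\nu_\theta$ has a density. Moreover,
$$
\mathbb E_\theta YY^\top=\tfrac12\mathbb E\rho^2\,I_3+\big(\mathbb E\zeta^2-\tfrac12\mathbb E\rho^2\big)\theta\theta^\top,
$$
with $\mathbb E\rho^2\ge1$ and $\mathbb E\zeta^2=b^2/(2a+4)<1/2$. So $m$ is a smooth embedding of $\mathbb{RP}^2$.

Take a tubular neighborhood of its image whose fiber at $m(\theta)$ is $\Sigma_\theta^{-1}$-orthogonal to the tangent space. Define $\widehat\theta$ by projecting the sample mean of $F$ along these fibers, and give it a fixed value if the sample mean falls outside the neighborhood. Let $\widehat t$ be the angle between the estimated and true axes. Since $F$ is bounded, a Taylor expansion of the projection gives
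$$
n\,\mathbb E_\theta\widehat t^{\,2}\longrightarrow{\rm tr}\big[(\nabla m^\top\Sigma_\theta^{-1}\nabla m)^{-1}\big]
$$
uniformly in $\theta$.

The matrix $\nabla m^\top\Sigma_\theta^{-1}\nabla m$ is the covariance of the $L^2(\nu_\theta)$ projection of the score onto polynomials of degree at most $q$. By rotational symmetry, it equals $\mathcal I_q$ times the $2\times2$ identity, with $\mathcal I_q$ independent of $\theta$. The limit above is thus $2/\mathcal I_q$. Polynomials are dense in $L^2(\nu_\theta)$, so $\mathcal I_q\to\mathcal I$ as $q\to\infty$.

Finally, $t^2\log_+(1/t)\le\frac12t^2\log n+C/n$ for all $t>0$. By (11), for every $\epsilon>0$,
$$
\sup_\theta\mathbb E_\theta\|S_{\widehat\theta}-S_\theta\|_2^2
\le(1+\epsilon)\,\frac{r^2}2\cdot\frac{\log n}2\cdot\frac{2+o(1)}{n\,\mathcal I_q}+\frac{C_{\epsilon,q}}n .
$$
Multiply by $n/\log n$ and let $n\to\infty$. Letting $q\to\infty$ and $\epsilon\downarrow0$ then gives the matching upper bound $r^2/(2\mathcal I)$. ∎
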